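# One Drift Vector Governs the Size Generalization of Monotone Learned Schwarz Methods on Random Microstructures

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-based domain decomposition trains one local solver on a reference cell and reuses it in a Schwarz iteration on much larger domains. We study how the error depends on the domain size $L$ for scalar, uniformly elliptic equations whose microstructure is generated locally from independent random variables. The local solver has mean test error $\varepsilon$. It is assumed to be linear, nondegenerate, and order and constant preserving, which can be enforced by post-processing any network. Subdomains cut by the boundary are solved exactly.

We prove that there is a single vector $b$ such that, on domains with an exterior corkscrew condition and normalized Lipschitz data, the expected maximum error is at most $C(\varepsilon^\theta+|b|L)$. The term $|b|L$ is attained until it reaches order one. This holds for every $L$ in dimensions $d\ge3$, and for $L\le\exp(\varepsilon^{-\theta})$ in the plane. The term disappears if the solver and the law of the microstructure are reflection symmetric. Without symmetry it can be removed by tuning $d$ numbers, provided the solver is also accurate on graded materials and depends continuously on the grading.

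## 1. Introduction

Resolving every grain of a large heterogeneous structure is expensive, and so is generating training data at that scale. Wu, Kovachki and Liu [1] therefore train a neural operator on one small square and apply it on every subdomain of an additive Schwarz iteration. With one hundred subdomains, they observe a global error comparable to the local test error. Their theorem establishes that suitable neural operators exist for a fixed domain with two subdomains. It does not describe what a given trained solver does as the domain grows.

Related methods appear in [2–5]. The error analyses in [2–4] treat the learned iteration as a perturbed contraction. For example, [2, Theorem 1] bounds the global error by a multiple of the worst-case local error divided by $1-\rho$, where $\rho$ is the contraction factor. For a one-level method on a domain $L$ cells wide, $1-\rho$ is of order $L^{-2}$. The guarantee is thus lost once $L$ reaches $\varepsilon^{-1/2}$. Learned Galerkin spaces admit Céa-type bounds [6], but they require a different global algorithm.

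This paper identifies the part of the local error that accumulates. Under the assumptions of Section 2, we prove the following for all $L$ if $d\ge3$, and for $L\le\exp(\varepsilon^{-\theta})$ if $d=2$.

1. Up to the scale $1/|b|$, the learned iteration approximately solves the homogenized equation with one spurious convection term $b\cdot\nabla u$. All other effects of the local error stay below $C\varepsilon^\theta$.
2. Only the *mean* test error matters. The solver may be completely inaccurate on a small fraction of the cells.
3. The convection term can be removed by symmetry, or by a calibration with $d$ parameters. For $d\ge3$, one solver of finite accuracy then serves domains of every size.

We follow Lions [7] in reading the Schwarz iteration as a Markov chain. A learned solver turns it into a non-reversible random walk in a random environment. The closest results for such walks are those of Bricmont and Kupiainen [8], Sznitman and Zeitouni [9], Bolthausen and Zeitouni [10], Baur and Bolthausen [11], and Fehrman [12]. They concern uniformly small perturbations of simple random walk or Brownian motion in $d\ge3$, under symmetry assumptions on the environment. Our chain satisfies neither the smallness nor the symmetry assumption.

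From these works we take the induction over scales and the replacement of bad regions by good ones. The combination of large-scale regularity with concentration comes from quantitative homogenization [13, 14].

Section 2 states the results. Section 3 converts a trained network into an admissible solver, and Section 4 gives two examples. The main proofs are in Appendix A, and the estimates for random kernels on which they rest are in Appendix B.

## 2. Problem Formulation and Theory

### 2.1. Dirichlet Problem

Let $d\ge2$ and $\square=[-\frac12,\frac12]^d$. We consider
$$-\nabla\cdot(a\nabla u)=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega .$$

**Assumption 1.** The matrix field $a$ is symmetric and $\Lambda^{-1}I\le a\le\Lambda I$. There are i.i.d. variables $(\omega_z)_{z\in\mathbb Z^d}$ in a Polish space such that $a(z+\cdot)|_\square$ is a fixed measurable function of $(\omega_{z+y})_{|y|\le r_*}$.

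An example is a Voronoi material with fifty independent seeds in each unit cell and independent, uniformly elliptic grain values.

We call $(\Omega,g)$ an *admissible problem of size $L\ge1$* if $\Omega\subset B_L$ is open, $g$ is $L^{-1}$-Lipschitz on $\mathbb R^d$, and the following exterior corkscrew condition holds. For every $y\in\partial\Omega$ and $0<s\le L$, the set $B_s(y)\setminus\Omega$ contains a ball of radius $\kappa s$. Here $\kappa>0$ is fixed and small.

### 2.2. Learned Schwarz Method

Fix $\frac12<\ell<1$, the reference cell $\mathcal D=(-\ell,\ell)^d$, and the patches $\mathcal D_j=j+\mathcal D$ for $j\in\mathbb Z^d$. Let $\phi\ge0$ be even, Lipschitz, compactly supported in $\mathcal D$ and positive on $\square$, with $\sum_j\phi(x-j)=1$. Let $\mathcal G(a,f)$ be the exact solution in $\mathcal D$ with boundary values $f$.

**Assumption 2.** For $x\in\operatorname{supp}\phi$, the learned solver $f\mapsto\hat{\mathcal G}(a,f)(x)$ is integration against a probability measure on $\partial\mathcal D$. This measure depends measurably on $(a|_{\mathcal D},x)$ and gives mass at least $\kappa$ to each cube $\pm e_i+\square$. There is a Markov kernel $\mathcal I$ on $\partial\mathcal D$, moving points by at most $\varepsilon$, such that
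$$\mathbb E\,\mathrm{err}(a)\le\varepsilon,\qquad \mathrm{err}(a)=\sup_{\|f\|_\infty\le1}\ \sup_{x\in\operatorname{supp}\phi}|\hat{\mathcal G}(a,f)(x)-\mathcal G(a,\mathcal If)(x)| .$$

Typically $\mathcal I$ is nodal interpolation. For small $\kappa$, the exact solver satisfies the assumption with $\varepsilon=0$, by the Harnack inequality and boundary Hölder estimates.

On a patch contained in $\Omega$, let $\hat{\mathcal G}_j$ be the translate of $\hat{\mathcal G}$. On any other patch, which we call *cut*, let $\hat{\mathcal G}_j$ be the exact solver in $\mathcal D_j\cap\Omega$. Starting from $\hat u^{(0)}=g$, set
$$\hat u^{(n+1)}=\sum_j\phi(\cdot-j)\,\hat{\mathcal G}_j(a,\hat u^{(n)})\ \text{ in }\Omega,\qquad \hat u^{(n+1)}=g\ \text{ on }\partial\Omega. \tag{1}$$
Away from the boundary, this is Algorithm 1 of [1].

### 2.3. Main Results

The constants $C,c,\theta>0$ depend only on $d,\Lambda,r_*,\kappa,\ell,\phi$. Put $L_\varepsilon=\infty$ if $d\ge3$ and $L_\varepsilon=\exp(\varepsilon^{-\theta})$ if $d=2$. Let $\mathbf A$ be the positive multiple of the homogenized matrix $\bar a$ fixed in Appendix A.2. Let $\bar u_b$ solve
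$$\tfrac12\nabla\cdot(\mathbf A\nabla\bar u_b)+b\cdot\nabla\bar u_b=0\ \text{ in }\Omega,\qquad \bar u_b=g\ \text{ on }\partial\Omega .$$

**Theorem 1.** *Let Assumptions 1 and 2 hold with $0<\varepsilon\le c$. For every admissible problem and every realization, (1) converges uniformly to a limit $\hat u$. There is a deterministic vector $b$, independent of the problem, with $|b|\le\varepsilon^\theta$ and the following properties for $L\le L_\varepsilon$.*

*(i) Every admissible problem of size $L$ satisfies*
$$\mathbb E\|\hat u-u\|_\infty\le C(\varepsilon^\theta+|b|L).$$

*(ii) If $|b|L\le1$, then $\mathbb E\|\hat u-\bar u_b\|_\infty\le C(\varepsilon^\theta+L^{-\theta})$.*

*(iii) If $|b|L\le1$, then on $\Omega=B_L$ some admissible linear $g$ gives*
$$\mathbb E\|\hat u-u\|_\infty\ge c|b|L-C\varepsilon^\theta .$$

For $d\ge3$ this is a dichotomy. The supremum of the expected error over all admissible problems is at most $C\varepsilon^\theta$ if $b=0$, and at least $c$ otherwise. The next theorem gives two ways to reach the first case.

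**Theorem 2.** *Let Assumptions 1 and 2 hold with $0<\varepsilon\le c$. In each of the following situations, every admissible problem of size $L\le L_\varepsilon$ satisfies*
$$\mathbb E\|\hat u-u\|_\infty\le C\varepsilon^\theta .$$

*(a) Symmetry. The fields $a$ and $a(-\,\cdot)$ have the same law, and $\hat{\mathcal G}$ commutes with the reflection $x\mapsto-x$.*

*(b) Calibration. Assumption 2 also holds for the graded inputs $e^{\tau\cdot x}a$ with $|\tau|\le1$, and $\tau\mapsto\hat{\mathcal G}(e^{\tau\cdot x}a,\cdot)$ is continuous in operator norm. The iteration uses the local solver $\hat{\mathcal G}(e^{\tau_*\cdot x}a,\cdot)$ for a suitable deterministic $\tau_*\in\mathbb R^d$, which exists and is independent of the problem.*

### 2.4. Coarse-Graining

Iteration (1) is the transition operator of a Markov chain absorbed on $\partial\Omega$. From $x$, the chain selects patch $j$ with probability $\phi(x-j)$ and jumps according to the solver's measure. Let $\hat P$ and $P$ be the learned and exact kernels on the whole space.

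We write $Q(x)$ for the law of one step of a kernel $Q$ from $x$, and $W$ for the 1-Wasserstein distance. The symbol $\|\cdot\|$ denotes the supremum norm, its dual norm on measures, or the induced operator norm. Let $\gamma_t^{v,A}(x)=N(x+tv,tA)$. The suprema below are universally measurable, and we complete the probability space accordingly.

**Definition.** Let $r,K\in\mathbb N$, $\delta\ge e^{-K}$, $|v|\le1$ and $\mathbf A/2\le A\le2\mathbf A$. Group the $\omega_z$ into cubic blocks of side $r$, again indexed by $\mathbb Z^d$. A random kernel $Q$ has *type $(K,\delta,p,v,A)$ at scale $r$* if the following hold.

1. $Q(x)$ is the law of $Y_\sigma/r$. Here $Y$ is the $\hat P$-chain from $rx$, and $\sigma\ge1$ is a finite randomized stopping time with $|Y_n-rx|\le Kr$ for $n\le\sigma$.
2. $Q$ is covariant under lattice shifts, and $Q(x)$ depends only on blocks within distance $K$ of $x$.
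3. Each cube $z+\square$ is bad with probability at most $p$. A cube is *bad* unless all its points $x$ satisfy
$$W(Q(x),\gamma_1^{v,A}(x))\le\delta,\qquad \|Q(x)-Q(y)\|\le K|x-y|^\beta+\delta\quad\text{for }|y-x|\le1 .$$

Here $\beta\in(0,1)$ is an exponent for the interior and boundary De Giorgi–Nash estimates.

Let $\chi(x)=(1-\operatorname{dist}(x,\text{bad cubes}))_+$, and let $\tilde\gamma$ be $\gamma_1^{v,A}$ with jumps longer than $K$ suppressed. The *cleaned kernel* is $Q_\circ=(1-\chi)Q+\chi\tilde\gamma$. Its jumps are at most $K$, and it depends on blocks within distance $2K$. For every realization and all $x,y$,
$$W(Q_\circ(x),\gamma_1^{v,A}(x))\le2\delta,\qquad\|Q_\circ(x)-Q_\circ(y)\|\le2K|x-y|^\beta+2\delta. \tag{2}$$

Theorem 1 rests on three propositions. The integer $M$ is fixed sufficiently large, and $K$ is always sufficiently large in terms of the fixed exponents.

**Proposition 1.** *For every $M_1\in\mathbb N$ there are integers $C_1,C_2$ such that, if $\varepsilon\le K^{-C_2}$, there is a kernel of type $(K,K^{-M_1},K^{-M_1},0,\mathbf A)$ at scale $K^{C_1}$.*

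**Proposition 2.** *Let $Q$ have type $(K,\delta,p,v,A)$ with $\delta\le K^{-M}$, and put $\eta=K^{-4d-1}$. There is a deterministic $v'$ with $|v'-v|\le K^{-7}$ such that the following holds with probability at least $1-e^{-K}$. For all $1\le t\le e^K$, $n\in\mathbb N$ and $x,y\in B_{e^{2K}}$, the $Q_\circ$-chain $X$ satisfies*
$$W(Q_\circ^t(x),\gamma_t^{v',A}(x))\le\eta\sqrt t, \tag{3}$$
$$P_x\Big(\max_{s\le t}|X_s-x-sv'|>2nK\sqrt t\Big)\le e^{-n}, \tag{4}$$
$$\sqrt t\,\|Q_\circ^t(x)-Q_\circ^t(y)\|+W(Q_\circ^t(x),Q_\circ^t(y))\le C(1+|x-y|), \tag{5}$$
$$Q_\circ^t(x,B_1(y))\le Ct^{-d/2}. \tag{6}$$
*If $d\ge3$ and $t\ge K^M$, there is also a deterministic $A'=A'(t)$ with $|A'-A|\le1/K$ and*
$$W(Q_\circ^t(x),\gamma_t^{v',A'}(x))\le t^{1/2-1/40}. \tag{7}$$

**Proposition 3.** *Let $Q$ be as in Proposition 2, at scale $r$. Put $R=K^{125M}$ and assume $p\le R^{-4d}$. If $d\ge3$, assume $R|v'|\le1$ and put $v_+=Rv'$. If $d=2$, assume $v=0$ and $\delta\le R^{-3}$, and put $v_+=0$. Then there is a kernel of type $(K^5,K^{-5M},2e^{-K},v_+,A_+)$ at scale $rR$, with $|A_+-A|\le1/K$.*

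## 3. Local Neural Operators

A trained network $\mathcal N$ is usually neither linear nor order preserving in its boundary data. Both properties can be imposed afterwards. Let $\psi_1,\dots,\psi_n$ be hat functions on $\partial\mathcal D$ with nodes $y_i$, supports of diameter at most $h$, and $n\le Ch^{1-d}$.

**Proposition 4.** *Let $h\le c$, let $\kappa$ be small, and let $\mathcal N$ be measurable with*
$$\mathbb E\sum_i\|\mathcal N(a,\psi_i)-\mathcal G(a,\psi_i)\|_{L^2(\mathcal D)}\le\varepsilon_0 .$$
*Then $n$ evaluations of $\mathcal N$ per patch yield a solver satisfying Assumption 2 with $\varepsilon=C(h^\beta+h^{-d}\varepsilon_0)$.*

*Proof.* Let $\mathcal C$ be the convex set of probability vectors that give mass at least $\kappa$ to the nodes in each cube $\pm e_i+\square$. Average $(\mathcal N(a,\psi_i))_i$ over $B_h(x)$, and let $k(x)$ be the Euclidean projection of this average onto $\mathcal C$. Set
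$$\hat{\mathcal G}(a,f)(x)=\sum_ik_i(x)f(y_i),\qquad \mathcal If=\sum_if(y_i)\psi_i .$$
The same average of the exact vector $(\mathcal G(a,\psi_i))_i$ belongs to $\mathcal C$. By the interior Hölder estimate, it is within $Ch^\beta$ in $\ell^1$ of the exact vector at $x$. The projection is nonexpansive in $\ell^2$, so the remaining error has mean at most $C\sqrt n\,h^{-d/2}\varepsilon_0$. ∎

The construction preserves continuity in the grading. If the mesh and the law of $a$ are reflection symmetric, averaging the solver with its reflection gives situation (a) without increasing $\varepsilon$.

## 4. Examples

In both examples $\Omega=B_L$ and $u=g=x_1/L$.

**A small test error does not force $b=0$.** Let $a=I$ and $\hat{\mathcal G}f=(1-\varepsilon)\mathcal Gf+\varepsilon f(\ell e_1)$. The test error is at most $2\varepsilon$. Each learned step increases the first coordinate by at least $c\varepsilon$ in mean, while cut steps have mean zero. Take $L=1/\varepsilon$. Each step increases the mean of $|Y|^2$ by at most $C$, so the chain from $0$ makes at least $cL^2$ learned steps on average. Hence $\hat u(0)-u(0)\ge c$.

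**The exponent $\theta$ cannot exceed $1/d$.** Mark lattice points independently with probability $\varepsilon$. Let $a=\operatorname{diag}(1,2,\dots,2)$ on a small cube around each mark, meeting only one patch, and let $a=I$ elsewhere. Use $\frac12\mathcal Gf+\frac14f(\ell e_1)+\frac14f(-\ell e_1)$ on marked patches and the exact solver on the others. This is situation (a), with test error at most $\varepsilon$.

For $L=\varepsilon^{-1/d}$, some interior patch is marked with probability at least $c$. One step of (1) then moves $u$ by at least $c/L$. Since that step is nonexpansive and fixes $\hat u$, we get $\|\hat u-u\|_\infty\ge c\varepsilon^{1/d}$.

## 5. Concluding remarks

For the solvers considered here, the test error alone does not determine how large a domain can be treated. The missing information is one vector. In three or more dimensions, removing it gives an error bound independent of the number of subdomains.

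The exponent $\theta$ is not optimized, and in the plane we prove nothing beyond $L=\exp(\varepsilon^{-\theta})$. We estimate the limit of the iteration, not the number of iterations. Theorem 2(b) proves that $\tau_*$ exists but gives no algorithm for it. The proofs use the maximum principle and do not cover elasticity.

## Appendix A. Analysis of the Schwarz Method

We use the standard Hölder and Harnack estimates [16, Chapter 8], and the continuous strong Markov diffusion generated by $\nabla\cdot a\nabla$ [17].

We also use quantitative homogenization in the following form. There is $\alpha\in(0,1)$ such that, with probability at least $1-Ce^{-r^\alpha}$,
$$\|u_f-\bar u_f\|_{L^\infty(B_r)}\le Cr^{1-\alpha}\quad\text{for all 1-Lipschitz }f. \tag{8}$$
Here $u_f$ and $\bar u_f$ are the $a$-harmonic and $\bar a$-harmonic functions in $B_r$ with boundary values $f$. The $L^2$ version is [13, Theorem 2.18], and interpolation with the global Hölder estimate gives (8).

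### A.1. Preliminary Estimates

**Lemma 1.** *From distance $D$ to $\partial\Omega$, the chain of (1) is absorbed within $C(1+D)$ steps with probability at least $c^{1+D}$. The $\hat P$-chain almost surely leaves every bounded set.*

*Proof.* Join the starting cube to a cube meeting $\partial\Omega$ by a lattice path. From $j+\square$, the chain selects patch $j$ with probability at least $c$. With probability at least $\kappa$, it then reaches the next cube or is absorbed. The patch of the last cube is cut and contains a corkscrew ball of radius $c$. The diffusion hits this ball before leaving the patch with probability at least $c$. The second claim follows by using a straight lattice path. ∎

Thus (1) converges uniformly, and $\hat u(x)$ is the mean of $g$ at the absorption point.

Call a patch *accurate* if its error is at most $\varepsilon^{1/2}$. This fails with probability at most $\varepsilon^{1/2}$. Where all nearby patches are accurate,
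$$|(\hat P-P)w|\le C\varepsilon^{\beta/2}[w]_{C^\beta},\qquad |(\hat P-P)\hat Pw|\le C\varepsilon^{\beta/2}\|w\|. \tag{9}$$
The first bound holds patch by patch, because both solvers preserve constants and $\mathcal I$ moves points by at most $\varepsilon$. The second follows because $\hat Pw$ is within $\varepsilon^{1/2}\|w\|$ of a function of $C^\beta$ norm at most $C\|w\|$.

For $r\ge C$, let $w$ solve $-\nabla\cdot a\nabla w=1$ in $B_{4r}$ with zero boundary values. Its $C^\beta$ norm is at most $Cr^2$. An exact step through a full patch lowers $w$ by at least $c$ in mean, and a cut step does not raise it. Suppose that $r^2\varepsilon^{\beta/2}\le c$ and that all patches meeting $B_r$ are accurate. By (9), for both the exact and the learned chains,
$$E_x[\text{number of steps through full patches before leaving }B_r]\le Cr^2. \tag{10}$$

Apply (9) to $u$, sum along the chain using (10), and take a union bound over the patches. For every admissible problem this gives
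$$\mathbb E\|\hat u-u\|_\infty\le CL^d\varepsilon^{\beta/2}. \tag{11}$$

### A.2. Proof of Proposition 1

Put $k=K^{3M_1+3}$ and $n=k^2$. Let $r$ be a sufficiently large fixed power of $K$, and let $\varepsilon$ be at most a sufficiently large negative power of $r$. Outside an event of probability $K^{-M_1}$, all patches meeting $B_{2r^2}$ are accurate, and (8) holds in $B_r(z)$ for every lattice point $z\in B_{r^2}$. We work on this event.

Let $\hat H_z(x)$ be the exit law of the $\hat P$-chain from $B_{r-2\sqrt d}(z)$. Let $\bar H_z(x)$ be the $\bar a$-harmonic measure of $B_r(z)$.

**Step 1.** For $x\in B_{r/2}(z)$ we have $W(\hat H_z(x),\bar H_z(x))\le Cr^{1-\alpha}$.

Indeed, for 1-Lipschitz $f$ the function $u_f$ has Hölder seminorm at most $Cr^{1-\beta}$. It is therefore within $Cr^{1-\beta}$ of $f$ at the exit point. By (9) and (10),
$$|\hat H_zf-u_f|\le Cr^3\varepsilon^{\beta/2}+Cr^{1-\beta}.$$
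Now use (8), assuming as we may that $\alpha\le\beta$.

**Step 2.** For $x,y\in B_{r/2}(z)$ we have $\|\hat H_z(x)-\hat H_z(y)\|\le C(|x-y|/r)^\beta+C/r$.

Let $h=\hat H_zf$ with $\|f\|\le1$. By the second bound in (9), $|h-Ph|\le C\varepsilon^{\beta/2}$ on $B_{r-4\sqrt d}(z)$. Realize the $P$-chain as the diffusion $Z$ observed at its successive exits from the selected patches.

Each cube $j+(1-\ell)\square$ meets only the patch $\mathcal D_j$. Let $\sigma$ be the first visit of $Z$ to such a cube after leaving $B_{3r/4}(z)$. Let $\sigma'$ be its next exit from the corresponding patch. Whatever patches were selected earlier, $\sigma'$ is one of the observation times.

From any point, $Z$ hits such a cube before moving a distance $2\sqrt d$ with probability at least $c$. So $Z$ stays in $B_{r-4\sqrt d}(z)$ until $\sigma'$, except with probability $Ce^{-cr}$. Optional stopping and (10) give $|h(x)-E_xh(Z_{\sigma'})|\le C/r$. The function $x\mapsto E_xh(Z_{\sigma'})$ is bounded and $a$-harmonic in $B_{3r/4}(z)$, so the Hölder estimate proves the claim.

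**Step 3.** Measure lengths in units of $r$. Fix a Lipschitz probability density $\psi$ supported in $B_{1/4}$. Let $U(x)$ be the average of $\hat H_z(x)$ over $z\in r^{-1}\mathbb Z^d$, with weights proportional to $\psi(x-z)$. Put
$$q(x)=\int\psi(x-z)\bar H_z(x)\,dz .$$
This is a convolution kernel with $\|q(x)-q(y)\|\le C|x-y|$. By optional stopping, it is centered and its covariance is a multiple of $\bar a$. This covariance is $\mathbf A$.

Steps 1 and 2 and a Riemann sum estimate give
$$W(U(x),q(x))\le Cr^{-\alpha},\qquad \|U(x)-U(y)\|\le C|x-y|^\beta+C/r .$$
Hence $(U-q)q$ and $(U-q)U$ have norm at most $Cr^{-\alpha\beta}$ in the region concerned. For $|x|\le Ck$, telescoping yields
$$\|U^n(x)-q^{n-1}U(x)\|+W(U^n(x),q^n(x))\le Cnr^{-\alpha\beta}.$$
Lemma 3 below gives $W(q^n(x),\gamma_n^{0,\mathbf A}(x))\le Ck^{2/3}$.

We also have $\|q^{n-1}(x)-q^{n-1}(y)\|\le C(1+|x-y|)/k$. To see this, note that for $|e|\le c$ the laws $q(0)$ and $q(e)$ overlap in mass at least $\frac12$. So each step contains, with probability at least $\frac12$, an independent fair choice between $0$ and $e$. Shifting the resulting binomial variable by one costs $C/k$ in total variation. Longer shifts are sums of short ones.

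Finally, run $U$ for $n$ steps, stop the underlying chain if it moves a distance $Kk/2$, and rescale by $k$. By Azuma's inequality, this stopping occurs with probability at most $Ce^{-cK^2}$. The resulting kernel has the required type at scale $rk$. ∎

### A.3. From Kernels to the Dirichlet Problem

**Lemma 2.** *Let $Q$ be as in Proposition 2, at scale $r$, and put $b'=v'/r$. Suppose that $\lambda=L/r\in[K^6,e^{K/3}]$ and $|b'|L\le2$. Then every admissible problem of size $L$ satisfies*
$$\mathbb E\|\hat u-\bar u_{b'}\|_\infty\le C(K^{-1}+|A-\mathbf A|)^c+C\lambda^dp .$$

*Proof.* We may assume that the event of Proposition 2 holds and that no bad cube meets $B_{6\lambda}$. Then $Q=Q_\circ$ on $B_{5\lambda}$. Put $s=C(K^{-1}+|A-\mathbf A|)^{1/2}$, which we may assume is small.

**Step 1.** Let $t=\lfloor\lambda^2K^{-11}\rfloor$. Using (3), couple $K^{12}$ steps of $Q_\circ^t$ with independent Gaussian increments. The total expected discrepancy is at most $K^{12}\eta\sqrt t\le\lambda K^{-2}$.

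By (4) and Gaussian tail bounds, except with probability $C/K$, neither path moves more than $\lambda/K$ within any of these steps. Except with probability $C/K$, the Brownian path has left $B_{5\lambda}$ by the end. Replacing $A$ by $\mathbf A$ displaces it by at most $C|A-\mathbf A|\lambda$ in mean before its exit.

Return to the original units, and let $Z$ be Brownian motion with covariance $\mathbf A$ and drift $b'$. From any point of $B_L$, we have coupled the $\hat P$-chain with $Z$. With probability at least $1-s$, the two paths stay within $sL$ of each other, after monotone reparametrization, until $Z$ leaves $B_{4L}$.

**Step 2.** The chain of (1) agrees with the $\hat P$-chain until it leaves
$$\Omega^\circ=\{x:\operatorname{dist}(x,\Omega^c)>2\sqrt d\}.$$
On the coupling event, this exit occurs after $Z$ first comes within $2sL$ of $\Omega^c$, and before $Z$ is first at distance $2sL$ from $\Omega$.

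Between these two times, $Z$ moves more than $\sqrt sL$ with probability at most $Cs^c$. Indeed, on each dyadic scale between $CsL$ and $\sqrt sL$, it has probability at least $c$ of hitting the central half of a corkscrew ball.

Thus the chain's exit point from $\Omega^\circ$ is within $Cs^cL$, in mean, of the exit point of $Z$ from $\Omega$. If the chain starts within distance $C$ of $\partial\Omega$, the same argument bounds its mean displacement at this exit by $Cs^cL$.

**Step 3.** Divide the remaining trajectory into rounds. Each round consists of a fixed number of steps, followed by a run until the chain is again outside $\Omega^\circ$. By Lemma 1, each round ends in absorption with probability at least $c$. By Step 2, its mean displacement is at most $Cs^cL$. Summing over the rounds and using the Lipschitz bound on $g$ gives $\|\hat u-\bar u_{b'}\|_\infty\le Cs^c$. ∎

We will also use the following consequence of Girsanov's formula:
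$$\|\bar u_b-\bar u_{b'}\|_\infty\le C|b-b'|L\qquad\text{if }|b|L,\ |b'|L\le2. \tag{12}$$

### A.4. Proof of Theorem 1

Take $M_1=500dM$ and $K=\lfloor\varepsilon^{-c_1}\rfloor$ with $c_1>0$ small. Proposition 1 gives a kernel at scale $r_0=K^{C_1}$. Define
$$K_0=K,\qquad K_{k+1}=K_k^5,\qquad r_{k+1}=r_kK_k^{125M},\qquad L_k=r_kK_k^6 .$$

**Step 1: $d\ge3$.** Put $b_0=0$. Given the kernel at scale $r_k$, with drift $v_k=r_kb_k$, put $b_{k+1}=v_k'/r_k$. Then
$$|b_{k+1}-b_k|\le(K_kL_k)^{-1}.$$
If $|b_{k+1}|r_{k+1}\le1$, Proposition 3 produces the next kernel. Its hypotheses on $\delta$ and $p$ are reproduced at the new scale. Otherwise we stop and set $b=b_{k+1}$. If we never stop, we set $b=\lim b_k$.

All the covariances are within $2/K$ of $\mathbf A$. With $L_*=L_0$ we have $|b|L_*\le2/K$.

Let $L\ge L_*$ and $|b|L\le1$. Then $L\in[L_k,L_{k+1}]$ for some level $k$ that was constructed, and $|b-b_{k+1}|L\le2/K$. At this level $(L/r_k)^dp\le1/K$. Lemma 2 and (12) give
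$$\mathbb E\|\hat u-\bar u_b\|_\infty\le CK^{-c}. \tag{13}$$

**Step 2: $d=2$.** Apply Proposition 3 once, and put $b=v_1'/r_1$ and $L_*=L_1$. Again $|b|L_*\le2/K$. Since now $p=2e^{-K}$, Lemma 2 gives (13) whenever $L_*\le L\le e^{\sqrt K}$ and $|b|L\le1$.

**Step 3.** The exact solver satisfies Proposition 1 for every large $K$, and its iteration converges to $u$. Given a large $L$, take $K=\lfloor L^{1/(C_1+6)}\rfloor$ for this solver. Then $|b'|L\le2/K$, so Lemma 2 and (12) give
$$\mathbb E\|u-\bar u_0\|_\infty\le CL^{-c}. \tag{14}$$

**Step 4.** Choose $c_1$ so small that $L_*^d\le\varepsilon^{-\beta/4}$. For $L\le L_*$, all three claims follow from (11), (12), (14) and $|b|L\le2/K$. For $L\ge L_*$ with $|b|L\le1$, claims (i) and (ii) follow from (12)–(14). Claim (i) is trivial when $|b|L>1$, because $\|\hat u-u\|_\infty\le2$.

For (iii), let $V(L)\in\mathbb R^d$ have components $\mathbb E\hat u(0)$ for $\Omega=B_L$ and $g=x_i/L$. Let $F(y)$ be the mean exit point from $B_1$ of Brownian motion started at $0$, with covariance $\mathbf A$ and drift $y$. By (13),
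$$|V(L)-F(bL)|\le C\varepsilon^\theta\qquad\text{for }L_*\le L\le\min(L_\varepsilon,1/|b|). \tag{15}$$
The vector $F(y)$ equals $y$ times the mean exit time, which lies in $[c,C]$ for bounded $y$. Taking $g$ in the direction of $b$ and using (14) proves (iii). ∎

### A.5. Proof of Theorem 2

In situation (a), $V(L)=0$. By (15), $|b|L\le C\varepsilon^\theta$ throughout the range stated there. That range therefore cannot end at a finite $1/|b|$. So $|b|L\le C\varepsilon^\theta$ for all $L\le L_\varepsilon$, and Theorem 1(i) applies.

Situation (b) is treated by a topological shooting argument.

**Step 1.** For $|\tau|\le1$,
$$\|\mathcal G(e^{\tau\cdot x}a,f)-\mathcal G(a,f)\|\le C|\tau|\,\|f\|. \tag{16}$$
It suffices to consider smooth $f$. The function $w=\mathcal G(e^{\tau\cdot x}a,f)$ solves $-\nabla\cdot a\nabla w=\tau\cdot a\nabla w$. Let $J$ be the Green potential of $\nabla w\cdot a\nabla w$ in $\mathcal D$. By Cauchy–Schwarz, $|w-\mathcal G(a,f)|\le C|\tau|J^{1/2}$. The equation for $w^2$ gives $J\le\|f\|^2+C\|f\|J^{1/2}$, and (16) follows.

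Put $\tau_0=\varepsilon^{\beta/(4d)}$. For $|\tau|\le\tau_0$, the solver $\hat{\mathcal G}(e^{\tau\cdot x}a,\cdot)$ satisfies Assumption 2 for the coefficient $a$, with $\varepsilon'=C\tau_0$. Let $b(\tau)$, $V(\tau,L)$ and $L_*$ be the corresponding quantities. Suppose, for a contradiction, that $|b(\tau)|>1/L_{\varepsilon'}$ for all such $\tau$. Below, $o(1)$ tends to zero uniformly as $\varepsilon\to0$.

**Step 2.** For fixed $L$, the map $V(\cdot,L)$ is continuous, by Lemma 1 and dominated convergence. Fix $\tau$. For $\tau'$ near $\tau$, we have $|V(\tau',L)-V(\tau,L)|\le\varepsilon$ for all the finitely many integers $L\le1/|b(\tau)|$.

Apply (15) with $L=\lfloor1/\max(|b(\tau)|,|b(\tau')|)\rfloor$. The vectors $F(b(\tau)L)$ and $F(b(\tau')L)$ differ by $o(1)$, and one of them has length at least $c$. Hence the angle between $b(\tau)$ and $b(\tau')$ is $o(1)$.

A partition of unity now gives a continuous vector field on $\{|\tau|\le\tau_0\}$ that is within $o(1)$ of $b/|b|$. In particular, this field has no zero.

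**Step 3.** Let $|\tau|=\tau_0$ and $L_*\le L\le1/\tau_0$. Multiplying a coefficient by a constant does not change its solutions. The learned patches therefore approximate, with mean error $\varepsilon$, the exact solvers for the global coefficient $e^{\tau\cdot x}a$. This coefficient is uniformly elliptic on $B_{4L}$.

The proof of (11) shows that $\hat u$ is within $o(1)$, in mean, of the exact solution for this coefficient. The cut steps cause no difficulty: their mean number is bounded by Lemma 1, and each contributes $O(\tau_0)$ by the argument for (16).

Homogenization commutes with multiplication by uniformly convergent, positive, continuous scalar factors. The homogenized coefficient is thus $e^{\tau\cdot x}\bar a$, and
$$V(\tau,L)=F(\tfrac12\mathbf A\tau L)+o(1).$$
Compare this with (15) at $L=\min(1/\tau_0,1/|b(\tau)|)$. As in Step 2, the angle between $b(\tau)$ and $\mathbf A\tau$ is $o(1)$.

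The field of Step 2 thus points outward on the boundary sphere and has no zero, contradicting Brouwer's theorem. So some $\tau_*$ satisfies $|b(\tau_*)|\le1/L_{\varepsilon'}$. Theorem 1(i) gives the claim after decreasing $\theta$. ∎

## Appendix B. Composition of Random Kernels

### B.1. Two Deterministic Lemmas

**Lemma 3.** *Let $U$ be a Markov kernel. Suppose that, from every point, its increment minus $v$ has mean of size at most $\zeta$, second moment matrix within $\zeta$ of $A$, and third absolute moment at most $\mu$, where $\mu\ge1$. Then*
$$W(U^n(x),\gamma_n^{v,A}(x))\le C\big(n\zeta+(\mu n)^{1/3}\big).$$

*Proof.* This is Lindeberg's argument. Mollify a 1-Lipschitz test function at scale $\sigma\ge1$, telescope, and expand to third order. The error is at most $C\sigma+Cn(\zeta+\mu\sigma^{-2})$. Take $\sigma=(\mu n)^{1/3}$. ∎

**Lemma 4.** *Let $Q$ be a Markov kernel with jumps at most $K$. Let $|v'|\le2$, $T\le e^K$, $\gamma_t=\gamma_t^{v',A}$ and $E_t=Q^t-\gamma_t$. Suppose that $Q$ satisfies (3) for all $x$ and all $t\le T$, and that $\|E_tQ\|\le\eta$ for $t\le48$. Then $Q$ satisfies (4)–(6) for all $x,y$ and all $t\le T$.*

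*Proof.* **Step 1.** By (3), $E_x|X_s-x-sv'|\le C\sqrt t$ for $s\le t$. By Ottaviani's maximal inequality, the centered path moves more than $C\sqrt t$ before time $t$ with probability at most $1/e$. Iterating with the strong Markov property gives (4), since each overshoot is at most $K+2$.

**Step 2.** Gaussian smoothing and (3) give $\|E_s\gamma_{s'}\|\le C\eta\sqrt{s/s'}$. We claim that also
$$\|E_sQ^{s'}\|\le C\eta\qquad\text{for }s,s'\le T,\ s\le16s'. \tag{17}$$
For $r=4^i$, write $U=Q^r$, $\gamma=\gamma_r$, $E=E_r$ and $e_i=\|EU\|$. Using $U^2=\gamma U+EU$ twice, we obtain
$$U^4=\gamma(\gamma^2U+UEU)+E_{2r}\gamma U+(EU)^2 .$$
Thus $\|E_sQ^{4r}\|\le C\eta+2e_i^2$ for $s\le256r$. In particular $e_{i+1}\le C\eta+2e_i^2$. Since $e_0\le\eta$, all the $e_i$ are at most $C\eta$.

For $s'\ge4$, choosing $4r\le s'<16r$ gives (17). For $s'<4$ it holds by hypothesis.

**Step 3.** Write $t=s_0+\dots+s_k$ with $s_j\in\{1,2,3,4\}\cdot4^j$. Then $k\le K$ and $\sqrt t$ is comparable to $2^k$. Put $t_i=s_0+\dots+s_{i-1}$ and $\mu_i=Q^{t_i}(x)-Q^{t_i}(y)$. Telescoping gives
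$$\mu_i=\mu_0\gamma_{t_i}+\sum_{j<i}\mu_jE_{s_j}\gamma_{t_i-t_{j+1}}. \tag{18}$$
Multiply on the right by $Q^{s_i}$. Use Gaussian smoothing for $j\le i-2$, and (17) for $j=i-1$. For $i\ge1$, the numbers $m_i=2^i\|\mu_i\|$ satisfy
$$m_{i+1}\le C|x-y|+C\eta\sum_{j<i}m_j,\qquad m_0,m_1\le4 .$$
Since $\eta K\le1$, Gronwall's inequality gives $m_i\le C(1+|x-y|)$. Testing (18) with $i=k+1$ against a 1-Lipschitz function bounds the Wasserstein distance by $|x-y|+2\eta\sum_jm_j$. This proves (5).

**Step 4.** Let $h_{-1}=h_0=(2-|\cdot-y|)_+$ and $h_i=Q^{t_i}h_0$. Then
$$h_i=\gamma_{t_i}h_0+\sum_{j<i}\gamma_{t_i-t_{j+1}}E_{s_j}h_j .$$
We have $\|E_{s_j}h_j\|\le C\eta\|h_{j-1}\|$, by (3) for $j=0$ and by (17) otherwise. By (4), $|E_{s_j}h_j|\le Ce^{-K^2}$ outside a ball of radius $K^42^j$. Hence $n_i=2^{di}\|h_i\|$ satisfies
$$n_i\le C+C\eta K^{4d}\sum_{j<i}n_{j-1}.$$
Since $\eta K^{4d+1}=1$, Gronwall's inequality gives $n_i\le C$. This proves (6). ∎

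### B.2. Proof of Proposition 2

We use only (2) and locality. We may therefore take $\delta=K^{-M}$, and we write $Q$ for $Q_\circ$. Replace the blocks by their periodic extension from a centered cube of side about $4e^{3K}$. This changes none of the quantities in the statement.

We need Talagrand's inequality [15, Theorem 4.1.1]. For an event $\mathcal A$ in a finite product of probability spaces,
$$\mathbb P(\mathcal A)\,\mathbb P\Big(\sup_{c\ge0,\ |c|_2\le1}\ \inf_{\omega'\in\mathcal A}\sum_zc_z\mathbf 1_{\omega_z\ne\omega_z'}\ge K\Big)\le e^{-K^2/4}. \tag{19}$$

Let $s_*$ be the largest power of two not exceeding $\delta^{-1/2}$. For dyadic $s\ge s_*$, let $v_s$ be a componentwise median of $E_0X_s/s$. Put $\xi_s=(X_s-X_0-sv_s)/\sqrt s$, and let $A_s$ be a symmetric entrywise median of $E_0\xi_s^{\otimes2}$.

Let $\nu=0$ if $d=2$ and $\nu=\frac14$ if $d\ge3$. Set
$$\zeta_s=K^{d+8}(\delta^\beta s^{-\nu}+s^{-1/2}),\qquad\zeta=\zeta_{s_*}.$$
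By taking $M$ large, we make $\zeta$ smaller than any prescribed power of $1/K$. Let $\mathcal M_s$ be the event that
$$|E_x\xi_s|+|E_x\xi_s^{\otimes2}-A_s|\le\zeta_s\qquad\text{for all }x .$$

We argue by induction over dyadic $S\in[s_*,e^K]$, with $\mathcal E_S=\bigcap_{s_*\le s<S}\mathcal M_s$. The induction hypothesis has two parts:

- $\mathbb P(\mathcal E_S^c)\le e^{-2K}\log_2S$.
- On $\mathcal E_S$, Lemma 4 applies with $T=S$ and a deterministic drift.

For $S=s_*$ this holds with the drift $v$, because (2) gives
$$W(Q^t(x),\gamma_t^{v,A}(x))\le2t\delta. \tag{20}$$
The bound on $\|E_tQ\|$ follows from (20) and the second half of (2).

**Step 1: concentration.** Let $\omega,\omega'\in\mathcal E_S$ have kernels $Q,Q'$, and let $f$ be 1-Lipschitz. For $n<S$, put $h=Q'^nf$. By (2) and (5),
$$|h(y)-h(y')|\le CK^2|y-y'|^\beta+CK\delta+C|y-y'| .$$
Since $W(Q(y),Q'(y))\le4\delta$, it follows that $|(Q-Q')h|\le CK^2\delta^\beta$. This difference vanishes unless $\omega$ and $\omega'$ differ within distance $2K$. The identity
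$$Q^S-Q'^S=\sum_{n<S}Q^n(Q-Q')Q'^{S-1-n}$$
therefore gives
$$|Q^Sf(x)-Q'^Sf(x)|\le\sum_zc_z\mathbf 1_{\omega_z\ne\omega_z'},\qquad c_z=CK^2\delta^\beta\sum_{n<S}Q^n(x,B_{3K}(z)).$$
The weights depend only on $\omega$. By (6) and Minkowski's inequality,
$$|c|_2\le CK^{d+2}\delta^\beta\sum_{n<S}(1+n)^{-d/4}\le CK^{d+2}\delta^\beta S^{1/2-\nu}.$$

Since $\mathbb P(\mathcal E_S)\ge\frac34$, the median $v_S$ is within $C\eta/\sqrt S$ of the current drift. By (4), projecting $\xi_S$ onto $B_{K^4}$ changes its first two moments by at most $e^{-K^2}$. After this truncation, the test functions are $CK^4S^{-1/2}$-Lipschitz.

For a given moment at a lattice point, apply (19) to the part of $\mathcal E_S$ on either side of its median. Each part has probability at least $\frac14$. Take a union bound over the $Ce^{3dK}$ lattice points in a period, and pass to other points using (5). This gives $\mathbb P(\mathcal E_S\setminus\mathcal M_S)\le e^{-2K}$.

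**Step 2: comparison of the medians.** On the nonempty event $\mathcal E_S\cap\mathcal M_S$, split $2s$ steps into two halves. The Markov property gives
$$|v_{2s}-v_s|\le C\zeta_s/\sqrt s,\qquad|A_{2s}-A_s|\le C\zeta_s\qquad(s_*\le s<S).$$
By (20) and (4), $|v_{s_*}-v|\le C\delta$ and $|A_{s_*}-A|\le\zeta$. Summing, we obtain
$$|v_S-v_s|\le C\zeta_s/\sqrt s,\qquad|v_S-v|\le C\zeta/\sqrt{s_*},\qquad|A_s-A|\le CK\zeta. \tag{21}$$

**Step 3: the next scale.** Work on $\mathcal E_S\cap\mathcal M_S$, with the drift $v_S$. For $t\le s_*$, (20) and (21) give (3) with $C\zeta$ in place of $\eta$. With (2), this also gives $\|E_tQ\|\le\eta$ for $t\le48$.

For every dyadic $s\le S$, the first two moments of $(X_s-X_0-sv_S)/\sqrt s$ are now within $CK^4\zeta$ of $0$ and $A$. By (4), its third moment is at most $CK^3$.

Given $s_*<t\le2S$, choose a dyadic $s$ for which $n=\lfloor t/s\rfloor$ is comparable to $K^{12}\eta^{-6}$. Apply Lemma 3 to $Q^s$, and bound the contribution of the remaining $t-ns$ steps by $C\sqrt s$. For $M$ large,
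$$W(Q^t(x),\gamma_t^{v_S,A}(x))\le C\sqrt t\,\big(\sqrt n\,K^4\zeta+Kn^{-1/6}\big)\le\eta\sqrt t .$$
This closes the induction. Taking $v'=v_S$ for the last $S$ proves (3)–(6).

**Step 4.** Let $d\ge3$ and $t\ge K^M$. Choose a dyadic $s$ comparable to $t^{4/5}$, and put $A'=A_s$. By (21), the moment errors relative to $(v',A')$ are at most $C\zeta_s\le CK^{d+8}t^{-1/5}$. Lemma 3 bounds the left side of (7) by
$$C\sqrt t\,\big(K^{d+8}t^{-1/10}+Kt^{-1/30}\big).$$
This proves (7) for $M$ large. ∎

### B.3. Proof of Proposition 3

Put $t=R^2$ and $N=K^{d+2}$, and work on the event of Proposition 2. When $d=2$, comparing (3) with (20) shows that $R|v'|\le1$ holds as well.

The unit cubes split into $CK^d$ classes, within each of which the events of being bad are independent. Hence more than $N$ bad cubes meet $B_{R^3}$ with probability at most $CK^d(CR^{3d}p)^K\le e^{-K}$. We exclude this event and denote the centers of these bad cubes by $z_i$.

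Let $\mathcal T=\{\chi>0\}$ and $|x|_A=|A^{-1/2}x|$. Define a kernel $\tilde Q$ as follows.

- Outside $\mathcal T$, set $\tilde Q=Q=Q_\circ$.
- From $x\in\mathcal T$, draw $\rho$ with density proportional to $\rho^{-3/2}$ on $[N^5,N^9]$, and run the $Q$-chain until $|X-x|_A\ge\rho$.

By Lemma 1, the run in the second case ends almost surely. Paths of $2t$ steps of $\tilde Q$ starting in $B_{R^3/2}$ stay well inside $B_{R^3}$. We first show that, for such paths,
$$E_x[\text{number of visits to }\mathcal T]\le CN\log R. \tag{22}$$

**Step 1: $d\ge3$.** The density of $\rho$ is at most $CN^{-5}$. So a step from $\mathcal T$ lands within $N^3$ of some $z_i$ with probability at most $C/N$. Otherwise, the chain needs at least $N^{5/2}$ steps to return to $\mathcal T$. By (6), it returns within the time allowed with probability at most
$$CN\sum_{n\ge N^{5/2}}n^{-3/2}\le CN^{-1/4}.$$
The expected number of visits is thus at most two.

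**Step 2: $d=2$.** Let $\Phi(x)=\sum_i\log\max(|x-z_i|_A,1)$. This function is $A$-subharmonic and $CN$-Lipschitz. Since $v=0$, we have $\tilde Q\Phi-\Phi\ge-CN\delta$ outside $\mathcal T$.

Let $x\in\mathcal T$ and $r_i=|x-z_i|_A$. Every term with $r_i\le N^5/10$ increases by at least $\log9$ in one step, and there is at least one such term.

For any other term, the new distance to $z_i$ is at least $|\rho-r_i|-CK$. Its mean increase is therefore at least
$$E\log|1-\rho/r_i|-CKN^{-5}\log N .$$
If $r_i\le N^5/2$, the logarithm is nonnegative. Otherwise we use the identity behind the classical $\cos\pi\rho$ theorem,
$$\int_0^\infty\log|1-\rho/r_i|\,\rho^{-3/2}\,d\rho=0 .$$
The integrand is nonpositive on $[0,N^5]$, and its integral over $[N^9,\infty)$ is at most $CN^{-9/2}\log N$. Hence $E\log|1-\rho/r_i|\ge-CN^{-2}\log N$.

Summing over $i$ gives $\tilde Q\Phi-\Phi\ge1$ on $\mathcal T$. Since $0\le\Phi\le CN\log R$ and $t\delta\le1$, (22) follows.

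**Step 3: comparison with the cleaned chain.** Let $\tilde S$ and $S_\circ$ be the averages of $\tilde Q^n$ and $Q_\circ^n$ over $t<n\le t+R$. For $\|f\|\le1$,
$$(\tilde S-S_\circ)f=\sum_{s<t+R}\tilde Q^s(\tilde Q-Q_\circ)f_s,\qquad f_s=\frac1R\sum_{\max(t,s)<n\le t+R}Q_\circ^{n-1-s}f .$$
By (5), $|f_s(y)-f_s(y')|\le CR^{-1/2}(1+|y-y'|)$. The two kernels differ only on $\mathcal T$, and their jumps are at most $CN^9$. For $|x|\le CR$, (22) therefore gives
$$\|\tilde S(x)-S_\circ(x)\|\le CN^{10}R^{-1/2}\log R\le R^{-1/4}. \tag{23}$$

Apply the same telescoping to an $R^{-1}$-Lipschitz cutoff function, and use (4) and (5). For $y\in B_{R^3/2}$ and $n\le2t$, the $\tilde Q$-chain from $y$ is farther than $K^5R/8$ from $y$ at time $n$ with probability at most $R^{-1/3}$. By Ottaviani's inequality, the underlying $Q$-chain from $x$ leaves $B_{K^5R/2}(x)$ during these steps with probability at most $2R^{-1/3}$.

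**Step 4: the new kernel.** Run $\tilde Q$ for a uniform number of steps in $(t,t+R]$. Stop earlier if the underlying $Q$-chain leaves $B_{K^5R/2}(x)$, and rescale by $R$. The resulting kernel $Q_+$ satisfies conditions 1 and 2 of the definition, with $K^5$ in place of $K$.

By Step 3, $Q_+$ is within $2R^{-1/4}$ in total variation of the rescaled $S_\circ$, at all points within distance one of $\square$. For such points, (5) gives
$$\|Q_+(x)-Q_+(y)\|\le C|x-y|+CR^{-1/4}.$$
By (4), the Wasserstein distance between $Q_+(x)$ and the rescaled $S_\circ$ is at most $R^{-1/5}$. By (3), replacing $S_\circ$ by $Q_\circ^t$ costs another $CR^{-1/2}$.

If $d\ge3$, apply (7) and put $A_+=A'(t)$. If $d=2$, apply (20) and put $A_+=A$. In both cases,
$$W(Q_+(x),\gamma_1^{v_+,A_+}(x))\le CR^{-1/20}\le R^{-1/25}=K^{-5M}.$$
Thus $\square$ is good for $Q_+$ outside an event of probability $2e^{-K}$. Shift covariance gives the same bound for every cube. ∎
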